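# Conditional Independence in the Presence of Dropouts: a Chain-Rule View

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero in single-cell RNA sequencing data may be biological, or it may be a technical dropout. Dai et al. (2024) showed that the conditional independence (CI) relations among the true gene expressions can still be tested, by discarding the cells in which a conditioned gene reads zero. Their proof translates each direction of this equivalence into a d-separation problem and back. We give a proof that needs no d-separation. Applying the chain rule for CI in two orders shows that a true expression and its measurement can be exchanged in a CI statement. Two such exchanges prove both directions at once. The theorem is obtained in full, for arbitrary distributions and for dropout mechanisms that erase whole ranges of values. For distinct genes, the faithfulness assumption turns out to be unnecessary.

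## 1 Introduction

Constraint-based inference of gene regulatory networks (GRNs) starts from the CI relations among gene expressions $\mathbf Z$. Sequencing reports only a copy $\mathbf X$ in which some entries have been replaced by zeros. The main theorem of Dai et al. (2024, Theorem 1) says that, in their *Causal Dropout Model*, a CI test on $\mathbf X$ answers the corresponding question about $\mathbf Z$ once the zeros in the conditioning set are deleted. It is the basis of their dropout-corrected PC and GES algorithms.

Earlier justifications of test-wise deletion go through a graph. Strobl et al. (2018) treat missingness as selection bias. Tu et al. (2019, Proposition 1) combine faithfulness with *faithful observability* to show that independencies found after deletion are real, and Qiao et al. (2024, Theorem 1) extend this analysis to self-masking. Witte et al. (2022) also use algebraic rules for CI, but retain faithfulness. The proof of Dai et al., the only earlier proof of their theorem that we know, belongs to this line. It is short in print, but it treats the two directions separately, uses faithfulness and the global Markov property twice each, and rests on four claims about blocked and open paths.

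The statement of the theorem compares two properties of a distribution. Must its proof pass through paths in a graph? We show that it need not. After recalling one elementary rule (§2.1) and the model (§2.2), we isolate the only dependence that dropout can hide (§2.3). This leads to an exchange lemma, from which the theorem follows in one line (§3). We then examine which assumptions were used (§4).

**Contributions.** **1)** We replace the two graphical arguments by a single chain of equivalences, whose only tool is the chain rule. The proof is in Appendices A.1 and A.2. **2)** The proof shows that faithfulness can be deleted from the hypotheses, and that the structure of the GRN plays no role.

## 2 The Dropout Model and Motivation of the Proof

### 2.1 Warmup: The Chain Rule for Conditional Independence

We write $A\perp B\mid W$ if $P(F\mid A,W)=P(F\mid W)$ almost surely for every event $F$ determined by $B$. This relation is symmetric in $A$ and $B$. It obeys the *chain rule* (Dawid, 1979):

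$$
(U,V)\perp B\mid W\quad\Longleftrightarrow\quad U\perp B\mid W\ \text{ and }\ V\perp B\mid U,W. \tag{1}
$$

Indeed, by the tower property, the first and last of $P(F\mid W)$, $P(F\mid U,W)$, $P(F\mid U,V,W)$ agree exactly when all three agree.

### 2.2 The Causal Dropout Model

Each gene $k\in[p]=\{1,\dots,p\}$ has a real-valued expression $Z_k$, a dropout indicator $D_k\in\{0,1\}$, a measurement $X_k=(1-D_k)Z_k$, and a zero indicator $R_k$. These satisfy

$$
R_k=\mathbb 1(X_k=0),\qquad X_k=(1-R_k)Z_k. \tag{2}
$$

The variables are the vertices of a directed graph $G$, in which $X_k$ and $R_k$ have parents $Z_k,D_k$ and no children. Bold letters denote vectors, as in $\mathbf Z_S=(Z_k)_{k\in S}$.

The statement $A\perp B\mid \mathbf C,\mathbf R_T=\mathbf 0$ means that $A\perp B\mid\mathbf C$ under $P(\,\cdot\mid \mathbf R_T=\mathbf 0)$. It counts as true if the event is null. It always follows from $A\perp B\mid\mathbf C,\mathbf R_T$, which asserts the same for every value of $\mathbf R_T$.

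### 2.3 Motivation: What Dropout Can Hide

**Example 1.** Let $Z_1$ be uniform on $\{1,2,3,4\}$ and be dropped exactly when $Z_1\le2$. Let $Z_2\in\{1,2\}$ never be dropped, and put $\pi_z=P(Z_2=1\mid Z_1=z)$. The relation $Z_1\perp Z_2$ splits into three parts:

1. $\pi_1+\pi_2=\pi_3+\pi_4$, that is, $R_1\perp Z_2$;
2. $\pi_3=\pi_4$, that is, independence among the non-zero readings;
3. $\pi_1=\pi_2$, that is, independence among the zero readings.

The relation $X_1\perp Z_2$ consists of parts 1 and 2. Faithful observability, stated below, says that part 2 implies part 3. Under that assumption, nothing is lost when $X_1$ replaces $Z_1$.

Splitting a variable into its zero pattern and its non-zero values is familiar from hurdle models (Cragg, 1971). Substituting a proxy for a variable where the two agree is standard for missing data (Mohan et al., 2013). Our observation is that these two steps, joined by (1), suffice to prove the theorem.

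## 3 Conditional Independence without d-Separation

**Assumptions 1.** The hypotheses of Dai et al. are the following.

- *(A1)* $G$ is acyclic; causal sufficiency, the Markov condition, and faithfulness over $\mathbf Z\cup\mathbf X\cup\mathbf R$ hold; and a pointwise consistent CI test is available.
- *(A2)* No $D_k$ is a parent of any $Z_l$.
- *(A3)* The only possible parent of $D_k$ is $Z_k$.
- *(A4)* (Faithful observability.) For $A,B\in\mathbf X\cup\mathbf Z$, $\mathbf C\subset\mathbf X\cup\mathbf Z$ and $T\subset[p]$,
$$A\perp B\mid\mathbf C,\mathbf R_T=\mathbf 0\quad\Longleftrightarrow\quad A\perp B\mid\mathbf C,\mathbf R_T .$$

Dai et al. state (A4) as the contrapositive of $\Rightarrow$. The direction $\Leftarrow$ is automatic (§2.2).

### 3.1 Exchanging an Expression for Its Measurement

By (A2) and (A3), $D_k$ has no parent other than $Z_k$ and no descendants other than $X_k,R_k$. The Markov condition at the vertex $D_k$ therefore says that its law, given $\mathbf Z$ and the other $D_l$, depends only on $Z_k$. Since $R_k$ is a function of $(Z_k,D_k)$, we obtain the following locality property.

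> **(L)** Given $\mathbf Z$, the indicators $R_1,\dots,R_p$ are independent, and the law of $R_k$ depends only on $Z_k$.

This is all that we need from $G$. Example 1 now generalizes as follows.

**Lemma 1** (Exchange). *Assume (L) and (A4). Let $i,j\notin S$ be distinct, let $W=(\mathbf Z_S,\mathbf R_S)$, and let $B\in\{Z_j,X_j\}$. Then $Z_i\perp B\mid W\Leftrightarrow X_i\perp B\mid W$.*

### 3.2 Correctness of Zero Deletion

Exchanging gene $i$ and then gene $j$ gives the main result.

**Theorem 1** (Dai et al., 2024). *Assume (A1)–(A4). For all $i,j\in[p]$ and $S\subset[p]$,*

$$
Z_i\perp Z_j\mid\mathbf Z_S\quad\Longleftrightarrow\quad X_i\perp X_j\mid\mathbf Z_S,\mathbf R_S=\mathbf 0 .
$$

For distinct $i,j\notin S$, which is the case in every CI test, our proof uses only (L) and (A4). Neither refers to a graph on $\mathbf Z$. Under these two conditions the conclusion therefore also holds with feedback loops, hidden common causes of genes, or cancelling pathways.

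## 4 On the Assumptions Used

### 4.1 Which Instances of Faithful Observability Are Needed

Read literally, Assumptions 1 contain degenerate instances caused by the deterministic relations (2). For example, $R_k\perp Z_k\mid X_k$ always holds although $Z_k\to R_k$ is an edge. Similarly, (A4) allows $Z_k$ to be tested while $X_k$ is conditioned on. Our proof exploits no such instance. For distinct $i,j\notin S$, it needs only

- *(A4′)* the instances of (A4) with $A\in\{Z_i,X_i\}$, $B\in\{Z_j,X_j\}$, $\mathbf C=\mathbf Z_S$, and $T\in\{S,\,S\cup\{i\},\,S\cup\{j\}\}$.

The original proof uses the instance $(A,B,T)=(X_i,X_j,S)$ together with faithfulness. The two proofs thus draw on different parts of the same hypotheses. That single instance cannot suffice alone: in Example 1 with $S=\varnothing$ it is a tautology, yet $\pi=(\frac14,\frac34,\frac12,\frac12)$ gives $X_1\perp X_2$ and $Z_1\not\perp Z_2$.

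### 4.2 Models in Which These Instances Hold

Condition (A4′) is a real restriction. It can fail, for instance, when a gene has biological zeros and only one non-zero level. The next result, which is not needed for Theorem 1, shows that it is automatic in two common settings.

**Proposition 1** (Sufficient conditions). *Assume (L). Then (A4′) holds for all $S$ and all distinct $i,j\notin S$ in each of the following cases:*

*(a) $P(R_k=0\mid Z_k)>0$ almost surely, for every $k$;*

*(b) $\mathbf Z$ is non-degenerate Gaussian or lognormal, and $P(R_k=0)>0$ for every $k$.*

Case (b) includes the linear SEM simulations of Dai et al. (2024, §5.1) under all three of their dropout mechanisms: fixed rate, truncation, and logistic.

## 5 Conclusion and Discussions

A measurement retains both the zero indicator and the expression on the non-zero readings. By the chain rule, the only dependence it can lose lies among the zero readings, and faithful observability excludes dependence that lies only there. This explains why zero deletion is correct without any analysis of paths. Faithfulness of $\mathbf Z$ to the GRN is still used afterwards, when PC or GES turns CI relations into a graph. Our argument relies on (L), so it does not address the further results of Dai et al. in which (A3) is dropped.

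## References

- J. G. Cragg. Some statistical models for limited dependent variables with application to the demand for durable goods. *Econometrica*, 39, 1971.
- H. Dai, I. Ng, G. Luo, P. Spirtes, P. Stojanov, and K. Zhang. Gene regulatory network inference in the presence of dropouts: a causal view. *ICLR*, 2024. arXiv:2403.15500.
- A. P. Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society B*, 41, 1979.
- V. Didelez, S. Kreiner, and N. Keiding. Graphical models for inference under outcome-dependent sampling. *Statistical Science*, 25, 2010.
- K. Mohan, J. Pearl, and J. Tian. Graphical models for inference with missing data. *NeurIPS*, 2013.
- J. Qiao, Z. Chen, J. Yu, R. Cai, and Z. Hao. Identification of causal structure in the presence of missing data with additive noise model. *AAAI*, 2024. arXiv:2312.12206.
- E. V. Strobl, S. Visweswaran, and P. L. Spirtes. Fast causal inference with non-random missingness by test-wise deletion. *International Journal of Data Science and Analytics*, 6, 2018. arXiv:1705.09031.
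- R. Tu et al. Causal discovery in the presence of missing data. *AISTATS*, 2019. Extended version: arXiv:1807.04010.
- J. Witte, R. Foraita, and V. Didelez. Multiple imputation and test-wise deletion for causal discovery with incomplete cohort data. *Statistics in Medicine*, 41, 2022. arXiv:2108.13331.

# Appendix

## A Proofs of Main Results

### A.1 Proof of Lemma 1

Let $A$ be either $Z_i$ or $X_i$. In both cases $R_i\perp B\mid A,W$. For $A=X_i$ this holds because $R_i$ is a function of $X_i$. For $A=Z_i$ it holds by (L), because $(B,W)$ is a function of $\mathbf Z$ and the indicators other than $R_i$.

Expanding $(A,R_i)\perp B\mid W$ by (1) in its two orders therefore gives

$$
A\perp B\mid W\quad\Longleftrightarrow\quad R_i\perp B\mid W\ \text{ and }\ A\perp B\mid R_i,W .
$$

By (A4), the last relation is equivalent to $A\perp B\mid\mathbf Z_S,\mathbf R_{S\cup\{i\}}=\mathbf 0$. On that event $X_i=Z_i$, so the right-hand side is the same for both choices of $A$. ∎

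### A.2 Proof of Theorem 1

Let $i,j\notin S$ be distinct (for coinciding indices, see B.1), and put $W=(\mathbf Z_S,\mathbf R_S)$. By (L) we have $\mathbf R_S\perp\mathbf Z\mid\mathbf Z_S$, so $(Z_i,Z_j)$ has the same law given $W$ as given $\mathbf Z_S$. This is the first step in

$$
\begin{aligned}
Z_i\perp Z_j\mid\mathbf Z_S
&\iff Z_i\perp Z_j\mid W\\
&\iff X_i\perp Z_j\mid W &&\text{(Lemma 1 for gene } i)\\
&\iff X_i\perp X_j\mid W &&\text{(Lemma 1 for gene } j)\\
&\iff X_i\perp X_j\mid\mathbf Z_S,\mathbf R_S=\mathbf 0 &&\text{(A4).}\qquad\blacksquare
\end{aligned}
$$

## B Discussions

### B.1 Coinciding Indices and Null Events

The wording of Theorem 1 also permits indices that do not describe a CI test. If $i\in S$, both sides are true, since $Z_i$ is a function of $\mathbf Z_S$ and $X_i=Z_i$ on $\{\mathbf R_S=\mathbf 0\}$. The case $j\in S$ is symmetric.

If $i=j\notin S$, both sides are false. Here we do use faithfulness: the edge $Z_i\to X_i$ and (A4) give $Z_i\not\perp X_i\mid\mathbf Z_S,\mathbf R_S=\mathbf 0$. Thus neither $Z_i$ nor $X_i$ is a function of $\mathbf Z_S$ on $\{\mathbf R_S=\mathbf 0\}$. But a variable is conditionally independent of itself only if it is almost surely a function of the conditioning variables.

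In particular, $X_i$ is not almost surely zero on $\{\mathbf R_S=\mathbf 0\}$. By induction on $|T|$, (A1)–(A4) force $P(\mathbf R_T=\mathbf 0)>0$ for every $T$. Theorem 1 therefore does not depend on the convention for null events in §2.2.

### B.2 Proof of Proposition 1

We use the classical invariance of odds ratios under reweighting of each variable separately (see, e.g., Didelez et al., 2010). The extended version of Tu et al. (2019) makes a related observation about self-masking in linear Gaussian models.

Put $q_k(z)=P(R_k=0\mid Z_k=z)$, with $q_k(0)=0$. Let $E_k=\{q_k>0\}$ and $E_S=\prod_{k\in S}E_k$, and let $\mu_s$ be the law of $(Z_i,Z_j)$ given $\mathbf Z_S=s$. Take $A,B,T$ as in (A4′), and suppose that $A\perp B\mid\mathbf Z_S,\mathbf R_T=\mathbf 0$.

In both (a) and (b), $P(\mathbf Z_S\in E_S)>0$, and $n(s)=P(\mathbf R_{T\setminus S}=\mathbf 0\mid\mathbf Z_S=s)$ is positive for almost every $s$. By (L), conditioning on $\mathbf R_T=\mathbf 0$ reweights the law of $\mathbf Z_S$ in proportion to $n(s)\prod_{k\in S}q_k(s_k)$. So for almost every $s\in E_S$, the law of $(A,B)$ given $\mathbf Z_S=s$ and $\mathbf R_T=\mathbf 0$ is a product measure. Again by (L), its restriction to $E_i\times E_j$ is

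$$
n(s)^{-1}\,a(x)\,b(y)\,\mu_s(dx,dy).
$$

Here $a=q_i$ if $A=X_i$ or $i\in T$, and $a=1$ otherwise; $b$ is defined likewise for $B$ and $j$. Dividing by $a(x)b(y)>0$ shows that $\mu_s$ restricted to $E_i\times E_j$ is a product measure.

We claim that $Z_i\perp Z_j\mid\mathbf Z_S$. In case (a) this is immediate, since $Z_k\in E_k$ almost surely for all $k$. In case (b), pass to logarithmic coordinates if $\mathbf Z$ is lognormal. Then $\mu_s$ has a density $f_s(x)g_s(y)e^{\theta xy}$, with $f_s,g_s>0$ and $\theta$ independent of $s$. The product form forces $\theta(x-x')(y-y')=0$ for almost all $x,x'\in E_i$ and $y,y'\in E_j$. Both sets have positive Lebesgue measure, so $\theta=0$ and the claim follows.

By the claim and (L), the three blocks $(Z_i,R_i)$, $(Z_j,R_j)$ and $\mathbf R_S$ are mutually independent given $\mathbf Z_S$. Fixing the value of $\mathbf R_T$ constrains each block separately, so they remain independent. Since $A$ is a function of the first block and $B$ of the second, $A\perp B\mid\mathbf Z_S,\mathbf R_T$. ∎
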